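\documentclass{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\hb}{\hat\beta}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Solve}{Solve}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Continuation Path with Nearly Optimal Total Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuation methods reach a regularized problem through a sequence of more strongly regularized ones. For a smooth and strongly convex loss, Ndiaye and Takeuchi built a path along which the target duality gap decays linearly in the number of subproblems, at a rate limited by the conditioning of the loss. They left open which grid and tolerances minimize the total work. We obtain any linear rate for every convex loss that is bounded below, and we count the work. Our path keeps the regularizer of each warm start below its unknown value at the target solution, so its cost depends only on the growth of the objective on this descent set. On every instance with a unique solution, the resulting bound is within a doubly logarithmic factor (and an additive logarithm) of the best worst-case bound for any early stopped schedule, even one chosen in hindsight. For the Lasso, we get a linear rate per pass over the data for every design and every regularization level, without a noise model, together with a bound on the working sets. On a simple example, our path needs exponentially fewer iterations than theirs.
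\end{abstract}

\section{Introduction}

Solvers for sparse estimation often approach the problem of interest indirectly. They start from a large penalty, for which the solution is known, and relax it gradually, each approximate solution serving as the next starting point. The standard example is the Lasso \cite{Tibshirani}: for a response $y \in \bbR^n$ and a design $X = [X_1, \dots, X_p] \in \bbR^{n \times p}$,
\begin{equation*}
\hb \in \argmin_{\beta \in \bbR^p} \frac12 \norm{y - X\beta}_2^2 + \lambda \norm{\beta}_1 \enspace.
\end{equation*}
Its exact solution path can be followed \cite{Efron} but may have exponentially many pieces \cite{Mairal}. In practice one picks a grid of parameters and solves each subproblem approximately \cite{Friedman}.

Iteration counts for this strategy were obtained by Xiao and Zhang \cite{XiaoZhang}, and then for accelerated methods \cite{LinXiao}, decomposable norms \cite{Eghbali} and coordinate descent \cite{Zhao}. These results assume a structured ground truth, a parameter $\lambda$ above the noise level, and a bound on a ratio of restricted eigenvalues. The recent trajectory-restricted analysis of the Lasso in \cite{Chaudhry} also uses the noise condition. The homotopy methods of \cite{TranDinh} need no statistical model, but require the smooth part to be strongly convex or self-concordant as a function of $\beta$. Restart schemes \cite{NemirovskiNesterov, Roulet, Renegar} stay at the target $\lambda$. Their cost depends on the growth of the objective on its whole sublevel sets. For the Lasso this growth is quadratic \cite{Bolte}, with a constant that can vanish with $\lambda$.

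The closest work is that of Ndiaye and Takeuchi \cite{NT}, which builds on the warm start bounds of \cite{SafeGrid} and allows any convex regularizer. Their main result assumes a $\nu$-smooth and $\mu$-strongly convex loss whose values decrease along the computed path. For $r < \mu/\nu$, it gives a grid and a stopping rule such that, after $T$ subproblems,
\begin{equation}\label{eq:linear}
\Gap_\lambda(\beta_T, \theta_T) \leq (1-r)^T \Gap_\lambda(\beta_0, \theta_0) \enspace.
\end{equation}
The work spent inside the subproblems is not bounded. They pose the problem of choosing the grid and the tolerances so as to minimize this work, and observe that no design was known to give a systematic speed-up.

\paragraph{Contributions.}
We first show that \eqref{eq:linear} can be achieved for every $r \in (0,1)$ without smoothness, strong convexity or monotonicity (Proposition~\ref{prop:free}). This step is elementary, and our main results concern the cost. We give a linearly convergent path whose warm starts never have a larger regularizer than the target solution (Theorem~\ref{thm:path}). We then determine, up to constants and on each instance with a unique solution, the smallest worst-case cost of an early stopped schedule, and show that our path nearly attains it (Theorem~\ref{thm:cost}). The answer is the usual cost of restarts, with each sublevel set cut by the constraint $\Omega(\beta) \leq \Omega(\hb)$. Section~\ref{sec:sparse} draws the consequences for sparse problems.

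Several ingredients have precedents. Descent sets are central in convex recovery \cite{Chandrasekaran}, and they govern projected gradient descent when the right constraint level is \emph{given} \cite{Oymak}. Approaching that level from below is the principle of level-set methods \cite{Aravkin, Doron}. Estimating an optimal value and then bisecting appears in bilevel optimization \cite{Wang}. Mixing the solutions at two neighboring multipliers is classical in Lagrangian relaxation \cite{Jain}.

\paragraph{Notation.}
We write $f^*$ for the convex conjugate of $f$ and $\norm{X}_2$ for the spectral norm. Distances and diameters in $\bbR^p$ refer to an arbitrary fixed norm $\norm{\cdot}$. The symbol $O(\cdot)$ hides absolute constants only.

\paragraph{Regularity assumption.}
The loss $f$ and the regularizer $\Omega$ are proper, closed, convex and bounded below. After adding constants, both are nonnegative. We say that $(A)$ holds if $f$ is moreover $\nu$-smooth and $\mu$-strongly convex for the Euclidean norm. Assumption $(A)$ is used only in Lemma~\ref{lm:balanced} and Section~\ref{sec:sparse}.

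\section{Problem Setup}

For $\lambda' > 0$, the primal and dual objectives are
\begin{equation*}
P_{\lambda'}(\beta) = f(X\beta) + \lambda' \Omega(\beta), \qquad
D_{\lambda'}(\theta) = -f^*(-\lambda'\theta) - \lambda'\Omega^*(X^\top\theta) \enspace,
\end{equation*}
and $\Gap_{\lambda'}(\beta,\theta) = P_{\lambda'}(\beta) - D_{\lambda'}(\theta) \geq P_{\lambda'}(\beta) - \inf P_{\lambda'}$. We fix a target $\lambda > 0$ and a minimizer $\hb$ of $P_\lambda$, and put
\begin{equation*}
\cE(\beta) = P_\lambda(\beta) - P_\lambda(\hb) \geq 0, \qquad \omega(\beta) = \Omega(\beta) - \Omega(\hb) \enspace.
\end{equation*}
We compare every subproblem with the \emph{target} solution, through the identity
\begin{equation}\label{eq:identity}
P_{\lambda+\delta}(\beta) - P_{\lambda+\delta}(\hb) = \cE(\beta) + \delta\,\omega(\beta) \enspace.
\end{equation}
The \emph{descent set} at level $e \geq 0$ and its radius are
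\begin{equation*}
\cD(e) = \{\beta :\ \cE(\beta) \leq e,\ \omega(\beta) \leq 0\}, \qquad
R(e) = \sup_{\beta \in \cD(e)} \dist(\beta, \cD(0)) \enspace.
\end{equation*}

The path starts from $\lambda_0 > \lambda$ and a point $\beta_0$ with $P_{\lambda_0}(\beta_0) \leq P_{\lambda_0}(\hb)$, for instance a solution at $\lambda_0$. We are given a bound $e_0 \geq \cE(\beta_0)$, for instance $\Gap_\lambda(\beta_0,\theta_0)$, and a tolerance $\epsilon \in (0,e_0)$. For $\lambda' \geq \lambda$ and $\eta > 0$, a \emph{call} $\Solve(\lambda',\eta)$ returns any $u$ such that
\begin{equation}\label{eq:call}
P_{\lambda'}(u) \leq P_{\lambda'}(\hb) + \eta \enspace.
\end{equation}
This is implied by the usual stopping test $\Gap_{\lambda'}(u,\theta) \leq \eta$.

To count iterations, we describe the inner solver by constants $\kappa, a, b > 0$.
\begin{itemize}
\item[$(S)$] Given $\lambda' \geq \lambda$, $\eta > 0$ and a starting point $\beta$, a run of $N \geq 1$ iterations returns $u$ with $P_{\lambda'}(u) \leq P_{\lambda'}(z) + \eta$ for every $z$ such that $\kappa \norm{\beta - z}^a \leq N \eta^b$.
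\end{itemize}
For a $\nu$-smooth loss and the Euclidean norm, proximal gradient descent has $(a,b) = (2,1)$ and $\kappa = \nu\norm{X}_2^2/2$, while FISTA has $(a,b) = (1,1/2)$ and $\kappa = \sqrt{2\nu}\norm{X}_2$ \cite{BeckTeboulle}. For a Lipschitz loss, the proximal subgradient method has $(a,b) = (2,2)$ \cite{NesterovUniversal}.

\section{Sequential Regularization with Controlled Cost}

We begin with the number of subproblems. The next two statements do not use the lower bound on $\Omega$ or the condition on $\beta_0$.

\begin{lemma}\label{lm:warm}
For $\lambda' \geq \lambda$ and any pair $(\beta,\theta)$ with $\Gap_{\lambda'}(\beta,\theta) < \infty$,
\begin{equation*}
\Gap_\lambda(\beta,\theta) \leq \frac{\lambda}{\lambda'} \Gap_{\lambda'}(\beta,\theta) + \Big(1 - \frac{\lambda}{\lambda'}\Big) f(X\beta) \enspace.
\end{equation*}
\end{lemma}

\begin{proposition}[Any linear rate]\label{prop:free}
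Let $r \in (0,1)$, $g_0 = \Gap_{\lambda_0}(\beta_0,\theta_0) < \infty$, $G_0 = \Gap_\lambda(\beta_0,\theta_0) > 0$ and $F = f(X\beta_0) + 2\lambda_0(G_0+g_0)/(\lambda_0-\lambda)$. Suppose that for $t \geq 1$,
\begin{equation*}
\lambda_t = \lambda + \frac{(1-r)^t}{2}\min\Big(\lambda_0 - \lambda, \frac{\lambda G_0}{F}\Big), \qquad
\Gap_{\lambda_t}(\beta_t,\theta_t) \leq \frac{(1-r)^t}{2} G_0 \enspace.
\end{equation*}
Then \eqref{eq:linear} holds for every $T$.
\end{proposition}

A linear rate per subproblem therefore says little about speed. By $(S)$, what matters is how far the warm starts are from the solution. We now design a path whose warm starts lie in the descent set, although $\Omega(\hb)$ is unknown.

Call $v$ an \emph{anchor for $\delta > 0$} if $\cE(v) + 4\delta\,\omega(v) \leq 0$. By \eqref{eq:identity}, an anchor is at least as good as $\hb$ at the parameter $\lambda + 4\delta$, and it satisfies $\omega(v) \leq 0$. The next lemma shows that an output which is poor for the target is an anchor. A good output can be moved into the descent set by mixing it with an anchor.

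\begin{lemma}[Stepwise localization]\label{lm:step}
Let $\delta, \eta > 0$ and $P_\lambda(\hb) \leq U \leq P_\lambda(\hb) + \eta$.
\begin{enumerate}
\item If $u = \Solve(\lambda + 2\delta, \eta)$ and $P_\lambda(u) \geq U + 2\eta$, then $u$ is an anchor for $\delta$, and $2\delta\,\Omega(\hb) \geq \eta$.
\item Let $v$ be an anchor for $\delta$, and let $u = \Solve(\lambda+\delta,\eta)$ satisfy $P_\lambda(u) < U + 2\eta$. Let $\tau$ be the largest number in $[0,1]$ such that
\begin{equation}\label{eq:mix}
(1-\tau) P_\lambda(u) + \tau P_\lambda(v) \leq U + 4\eta \enspace.
\end{equation}
Then $(1-\tau)u + \tau v \in \cD(5\eta)$.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:path} looks for two neighboring grid points to which the two parts of the lemma apply. Its test need not be monotone in $j$, since bisection keeps one endpoint of each kind. The call at the target supplies the number $U$, and its output is never used as a warm start.

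\begin{algorithm}[ht]
\caption{Descent Set Continuation Path}
\label{alg:path}
\begin{algorithmic}
\STATE {\bfseries Input:} $\lambda$, $\lambda_0$, $\beta_0$, $e_0$, rate $r \in (0,1)$, number of stages $T$
\STATE $\delta_0 = (\lambda_0 - \lambda)/4$ and $v_0 = \beta_0$
\FOR{$t = 0, \dots, T-1$}
\STATE \# \textit{Estimate the target value (all calls are warm started at $\beta_t$)}
\STATE $e_{t+1} = (1-r)e_t$, \quad $\eta = e_{t+1}/5$, \quad $U = P_\lambda(\Solve(\lambda,\eta))$
\STATE \# \textit{Select the next grid point}
\STATE For $j \geq 0$, let $u_j = \Solve(\lambda + 2^{-j}\delta_t, \eta)$, computed only when needed.
\STATE Say that $j$ is \emph{far} if $P_\lambda(u_j) \geq U + 2\eta$, and \emph{near} otherwise.
\STATE By convention, $u_{-1} = v_t$ and $-1$ is far.
\STATE Try $j = 0, 1, 3, 7, \dots$ until an index is near. Bisect between it and the last far index to get $j$ such that $j-1$ is far and $j$ is near.
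\STATE $\delta_{t+1} = 2^{-j}\delta_t$, \quad $\lambda_{t+1} = \lambda + \delta_{t+1}$, \quad $v_{t+1} = u_{j-1}$
\STATE \# \textit{Move into the descent set}
\STATE $\beta_{t+1} = (1-\tau)u_j + \tau v_{t+1}$, with $\tau$ given by \eqref{eq:mix} for $(u,v) = (u_j, v_{t+1})$
\ENDFOR
\STATE {\bfseries Return:} $\beta_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Linear convergence in the descent set]\label{thm:path}
Let $r \in (0,1)$ and $\ell = \log_2\big(1 + 3\lambda_0\Omega(\hb)/e_T\big)$. For any outputs satisfying \eqref{eq:call}, Algorithm~\ref{alg:path} has the following properties.
\begin{enumerate}
\item For all $t \leq T$, we have $P_\lambda(\beta_t) - P_\lambda(\hb) \leq (1-r)^t e_0$ and $\Omega(\beta_t) \leq \Omega(\hb)$.
\item It makes at most $3 + 2\log_2(1+\ell)$ calls in each stage, and at most $2(T+\ell)$ calls in total.
\item Suppose that $e_0 = \Gap_\lambda(\beta_0,\theta_0)$, and that the call at $\lambda$ in stage $t$ ends with a dual vector $\theta_{t+1}$ certifying a gap of at most $\eta$. Then \eqref{eq:linear} holds.
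\end{enumerate}
\end{theorem}

\subsection{Optimal Schedules}

From now on $r = 1/2$, so $e_t = 2^{-t}e_0$, and $T = \lceil \log_2(e_0/\epsilon) \rceil$. Define
\begin{equation*}
\rho_t = \min\big\{R(e_t), \dist(\beta_0,\cD(0))\big\}, \qquad
w_t = \frac{\kappa \rho_t^a}{e_t^b}, \qquad
W = \sum_{t=0}^{T-1} w_t \enspace.
\end{equation*}
To benefit from both terms of the minimum, we implement each call by two runs of the solver, one from $\beta_t$ and one from $\beta_0$, and keep the better output.

We compare with the following class, assuming that $\hb$ is the only minimizer of $P_\lambda$. A \emph{schedule} consists of parameters $\lambda'_i \geq \lambda$, tolerances $\epsilon_i > 0$ and reference points $z_i$ with finite objective, for $i = 1, \dots, m$. It ends with $\lambda'_m = \lambda$, $\epsilon_m \leq \epsilon$ and $z_m = \hb$. Usually $z_i$ is the solution at $\lambda'_i$, but we allow any choice. No monotonicity is required, and everything may depend on the instance. The admissible outputs of stage $i$ form the set
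\begin{equation*}
K_i = \{\beta : P_{\lambda'_i}(\beta) \leq P_{\lambda'_i}(z_i) + \epsilon_i\}, \qquad K_0 = \{\beta_0\} \enspace.
\end{equation*}
The \emph{cost} of the schedule is the number of iterations that $(S)$ prescribes for the worst admissible warm starts:
\begin{equation*}
\sum_{i=1}^m \frac{\kappa d_i^a}{\epsilon_i^b}, \qquad d_i = \sup_{\beta \in K_{i-1}} \norm{\beta - z_i} \enspace.
\end{equation*}
For $C \geq 0$, the schedule is \emph{$C$-early stopped} if $P_{\lambda'_i}(\hb) - P_{\lambda'_i}(z_i) \leq C\epsilon_i$ for all $i$. That is, no subproblem is solved much more accurately than $\hb$ already solves it. A cold start and all restart schedules at the target, with $z_i = \hb$, have $C = 0$.

This class also captures the stopping principle of \cite{NT}. That principle balances the optimization term $(\lambda/\lambda'_i)\epsilon_i$ against an approximation term, whose value at the exact solution is the quantity $V$ below.

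\begin{lemma}\label{lm:balanced}
Assume $(A)$, and let $z$ minimize $P_{\lambda'}$ for some $\lambda' \geq \lambda$. Then
\begin{equation*}
\frac{\lambda}{\lambda'}\big(P_{\lambda'}(\hb) - P_{\lambda'}(z)\big) \leq 2V, \qquad
V = \frac{\norm{\nabla f(Xz)}_2^2}{2\mu}\Big(1 - \frac{\lambda}{\lambda'}\Big)^2 \enspace.
\end{equation*}
\end{lemma}

Thus a schedule whose reference points are the exact solutions, and whose optimization term is at least $cV$ at each stage, is $(2/c)$-early stopped.

\begin{theorem}[Total cost]\label{thm:cost}
Assume $(S)$.
\begin{enumerate}
\item With $1 + \lfloor 10^b w_t \rfloor$ iterations per run in stage $t$, Algorithm~\ref{alg:path} returns $\beta_T \in \cD(\epsilon)$. Its total number of iterations is at most
\begin{equation*}
4(T+\ell) + 10^b \min\Big\{ \big(6 + 4\log_2(1+\ell)\big) W,\ \ 4(T+\ell)\max_{t<T} w_t \Big\} \enspace.
\end{equation*}
\end{enumerate}
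If $\hb$ is the unique minimizer of $P_\lambda$, then moreover:
\begin{enumerate}
\setcounter{enumi}{1}
\item Every $C$-early stopped schedule costs at least $(1-2^{-b})(3+2C)^{-a}\, W$. For $a \leq 1$, this remains true when $d_i$ is replaced, for all $i < m$, by the smaller quantity $\sup_{\beta \in K_{i-1}} \dist(\beta, K_i)$.
\item Some $0$-early stopped schedule costs at most $6^a 2^b\, W$.
\end{enumerate}
\end{theorem}

By parts 2 and 3, $W$ is the optimal cost of early stopped continuation on the instance, up to constants. By part 1, Algorithm~\ref{alg:path} matches it up to an additive logarithm and a factor of order $\log(2+\ell)$, which is doubly logarithmic in $\lambda_0\Omega(\hb)/\epsilon$. In particular, if $R(e)^a \leq H e^b$ for all $e$, then each call takes a bounded number of iterations and the convergence is linear \emph{per iteration}. The standard analysis of restarts needs this growth condition on the whole sublevel sets of $P_\lambda$.

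\subsection{Parameter-Free Policy}\label{sec:free}

The grid and the tolerances of Algorithm~\ref{alg:path} use no unknown quantity, but the iteration budgets in Theorem~\ref{thm:cost} involve $w_t$. They can be dispensed with by doubling. Let $\bar\ell \geq \ell$ be obtained by replacing $\Omega(\hb)$ with its upper bound $P_\lambda(\beta_0)/\lambda$. For $N = 1, 2, 4, \dots$, execute the algorithm with $N$ iterations per run, abort it if it needs more than $2(T+\bar\ell)$ calls, and record the best point seen.

Every execution with $N \geq N^\star := 1 + 10^b \max_{t<T} w_t$ succeeds. The values of $N$ up to the first such one sum to at most $4N^\star$. Hence an $\epsilon$-solution is found within $16(T+\bar\ell)N^\star$ iterations. The second bound of Theorem~\ref{thm:cost}, part 1, is thus kept up to a constant, with $\bar\ell$ in place of $\ell$. The ratio to $W$ becomes logarithmic.

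\section{Iterative Sparse Optimization}\label{sec:sparse}

In this section $\Omega = \norm{\cdot}_1$, assumption $(A)$ holds, and $\norm{X_j}_2 \leq 1$ for all $j$. We take $\beta_0 = 0$, $\lambda_0 = \norm{X^\top\nabla f(0)}_\infty > \lambda$ and $e_0 = f(0)$. A \emph{pass} is one evaluation of $f(X\beta)$ and $X^\top \nabla f(X\beta)$. Strong convexity serves only through the inequality
\begin{equation}\label{eq:fit}
\cE(\beta) \geq \frac{\mu}{2}\norm{X(\beta - \hb)}_2^2 \qquad \text{for } \norm{\beta}_1 \leq \norm{\hb}_1 \enspace.
\end{equation}
It is therefore needed only on a bounded set. This covers the logistic loss, with $\mu$ depending on that set.

The subproblems need no dual certificate, because the usual rescaled gradient $\theta(\beta) = -\nabla f(X\beta)/\max(\lambda, \norm{X^\top\nabla f(X\beta)}_\infty)$ certifies the final point.

\begin{lemma}\label{lm:gap}
If $\beta \in \cD(e)$ and $e \leq f(0)$, then $\Gap_\lambda(\beta,\theta(\beta)) \leq e + 4f(0)\sqrt{2\nu e}/\lambda$.
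\end{lemma}

To reach a duality gap of $\epsilon$, we run the path down to the error level $\min\{\epsilon/2,\ \lambda^2\epsilon^2/(128\nu f(0)^2)\}$. Since $\lambda_0^2 \leq 2\nu f(0)$, we then have $T + \bar\ell = O(L)$, where
\begin{equation*}
L = \log\frac{2\nu f(0)}{\lambda^2} + \log\frac{2f(0)}{\epsilon} \enspace.
\end{equation*}
The gap also provides a stopping test for the policy of Section~\ref{sec:free}.

\subsection{Arbitrary Designs}

\begin{proposition}\label{prop:design}
For every $X$ there is a constant $H_X$, depending on $X$ only, such that Algorithm~\ref{alg:path} with FISTA reaches a duality gap of $\epsilon$ in $O\big((1 + H_X\norm{X}_2\sqrt{\nu/\mu})\,L\big)$ passes. With proximal gradient descent, it takes $O\big((1 + H_X^2\norm{X}_2^2\,\nu/\mu)\,L\big)$ passes.
\end{proposition}

The solution need not be unique, and $\lambda$ and $y$ enter only through the logarithm. The path of \cite{NT} does not have this property. The next statement counts actual iterations of the same solver on both paths.

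\begin{proposition}[Exponential separation]\label{prop:separation}
Consider the Lasso with $n = 1$, $X = (1, 1/2)$, $y = 1$, $\lambda \leq 1/15$ and $\epsilon = \lambda^2$. Let the solver be proximal gradient descent with step $1/\norm{X}_2^2$. Along the linearly convergent path of \cite{NT} with rate parameter $r$, started at $0$, reaching $\cE(\beta) \leq \epsilon$ takes at least $r/(10\lambda)$ iterations. Algorithm~\ref{alg:path} takes $O(\log(1/\lambda))$.
\end{proposition}

\subsection{Control of the Working Set Sizes}

The constant $H_X$ can be very large. Sharper bounds come from the geometry at the target. Let $s$ be the number of nonzero entries of $\hb$, and let
\begin{equation*}
\gamma = \inf\left\{ \frac{\norm{X(\beta-\hb)}_2^2}{\norm{\beta-\hb}_2^2} :\ \norm{\beta}_1 \leq \norm{\hb}_1,\ \beta \neq \hb \right\}, \qquad
\Lambda_k = \max_{|J| \leq k} \norm{X_J}_2^2 \enspace.
\end{equation*}
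The directions $\beta - \hb$ generate a polyhedral cone, which is closed. Hence $\gamma > 0$ exactly when the solution is unique.

\begin{proposition}\label{prop:sparse}
Suppose that $\gamma > 0$ and $p \geq 3$. Algorithm~\ref{alg:path} reaches a duality gap of $\epsilon$ with either of the following guarantees.
\begin{enumerate}
\item With a conditional gradient solver, it takes $O\big(\frac{\nu s}{\mu\gamma} L\big)$ passes, and the iterates of each call are supported on a working set of $O\big(\frac{\nu s}{\mu\gamma}\big)$ features.
\item With an accelerated solver, given any integer $k \geq 1$ and $\Lambda_k$, the number of passes is
\begin{equation*}
O\left( \Big(1 + \sqrt{\frac{\nu\Lambda_k}{\mu\gamma}\Big(1 + \frac{s\log p}{k}\Big)}\,\Big)\, L \right) \enspace.
\end{equation*}
\end{enumerate}
\end{proposition}

Part 1 addresses the trade-off between sparsity and rate discussed in \cite{NT}. The rate is linear, and the size of the working sets is bounded in terms of $s$, $\gamma$ and $\nu/\mu$ alone, at every accuracy. With $k = \lceil s\log p\rceil$, part 2 has the square-root dependence on a restricted condition number obtained in \cite{LinXiao}. The hypotheses differ in kind: ours concern the solution being computed, and involve no ground truth, noise level or bound on an eigenvalue ratio.

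\section{Discussions}

For early stopped schedules, the gain from continuation has a simple description. It restricts the problem to the set where the regularizer is at most its optimal value. Algorithm~\ref{alg:path} obtains this gain for any solver satisfying $(S)$, and Theorem~\ref{thm:cost} shows that no early stopped schedule can guarantee more, up to constants.

The optimality statement has limits. It compares worst-case guarantees for a given solver, and a particular run can be faster than its guarantee. It is not a lower bound over all solvers. For related problems, methods that learn the matrix use fewer products than classical accelerated ones \cite{Karmarkar}. The bound also weakens as $C$ grows, so it does not exclude a benefit from solving some intermediate problem very accurately. Finally, we do not know whether the doubly logarithmic factor is necessary, or whether it can be attained without information on the budgets.

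\newpage

\section{Appendix}

The proofs follow the order of the statements. We use repeatedly that $\cE$ and $\omega$ are convex and vanish at $\hb$.

\begin{proof}[Proof of Lemma~\ref{lm:warm}]
Let $c = \lambda/\lambda' \in (0,1]$. Since $f^*(0) = -\inf f \leq 0$, convexity gives $f^*(-\lambda\theta) \leq c f^*(-\lambda'\theta)$. Hence
\begin{align*}
\Gap_\lambda(\beta,\theta) &\leq f(X\beta) + c\big[f^*(-\lambda'\theta) + \lambda'\Omega(\beta) + \lambda'\Omega^*(X^\top\theta)\big] \\
&= (1-c) f(X\beta) + c \Gap_{\lambda'}(\beta,\theta) \enspace. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Let $t \geq 1$. By weak duality, $P_{\lambda_t}(\beta_t) \leq P_{\lambda_t}(\beta_0) + G_0$ and $P_{\lambda_0}(\beta_0) \leq P_{\lambda_0}(\beta_t) + g_0$. Multiply the first inequality by $\lambda_0$, the second by $\lambda_t$, and add them. The regularizers cancel, and
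\begin{equation*}
(\lambda_0 - \lambda_t)\big(f(X\beta_t) - f(X\beta_0)\big) \leq \lambda_0 G_0 + \lambda_t g_0 \enspace.
\end{equation*}
As $\lambda_0 - \lambda_t \geq (\lambda_0-\lambda)/2$, we get $f(X\beta_t) \leq F$. Also $1 - \lambda/\lambda_t \leq (\lambda_t-\lambda)/\lambda \leq (1-r)^t G_0/(2F)$. Each of the two terms in Lemma~\ref{lm:warm} is therefore at most $(1-r)^tG_0/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:step}]
1. We have $\cE(u) \geq 2\eta$, because $U \geq P_\lambda(\hb)$. By \eqref{eq:identity} and \eqref{eq:call},
\begin{equation*}
\cE(u) + 2\delta\,\omega(u) \leq \eta \leq \cE(u)/2 \enspace.
\end{equation*}
So $\cE(u) + 4\delta\,\omega(u) \leq 0$. Moreover $\eta \leq \cE(u) - \eta \leq -2\delta\,\omega(u) \leq 2\delta\,\Omega(\hb)$, since $\Omega \geq 0$.

2. The value $\tau = 0$ satisfies \eqref{eq:mix}, so $\tau$ is well defined. Let $\beta = (1-\tau)u + \tau v$ and $M = (1-\tau)\cE(u) + \tau\cE(v)$. By convexity and \eqref{eq:mix},
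\begin{equation*}
\cE(\beta) \leq M \leq U - P_\lambda(\hb) + 4\eta \leq 5\eta \enspace.
\end{equation*}
If $\tau = 1$, then $\omega(\beta) = \omega(v) \leq 0$. If $\tau < 1$, then \eqref{eq:mix} is an equality, so $M \geq 4\eta$. From \eqref{eq:call} we have $4\delta\,\omega(u) \leq 4\eta - 4\cE(u) \leq 4\eta - \cE(u)$, and the anchor satisfies $4\delta\,\omega(v) \leq -\cE(v)$. Therefore
\begin{equation*}
4\delta\,\omega(\beta) \leq (1-\tau)\big(4\eta - \cE(u)\big) - \tau\cE(v) \leq 4\eta - M \leq 0 \enspace. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
1. We show by induction that $v_t$ is an anchor for $\delta_t$ and that $\beta_t \in \cD(e_t)$. For $t = 0$, both facts follow from $P_{\lambda_0}(\beta_0) \leq P_{\lambda_0}(\hb)$, $\lambda_0 = \lambda + 4\delta_0$ and $\cE(\beta_0) \leq e_0$.

In stage $t$, \eqref{eq:call} gives $P_\lambda(\hb) \leq U \leq P_\lambda(\hb) + \eta$. By part 1 of Lemma~\ref{lm:step}, a far index $j \geq 0$ satisfies $2^{-j}\delta_t\,\Omega(\hb) \geq \eta$. All large indices are thus near, and the search ends at some index $j_t$. If $j_t = 0$, the anchor and $\delta_t$ are unchanged. If $j_t \geq 1$, then $v_{t+1}$ is a far output at $\lambda + 2\delta_{t+1}$, hence an anchor for $\delta_{t+1}$. In both cases, part 2 of Lemma~\ref{lm:step} gives $\beta_{t+1} \in \cD(5\eta) = \cD(e_{t+1})$.

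2. We claim that $\sum_t j_t \leq \ell$. This is clear if every $j_t$ is zero. Otherwise, the last stage with $j_t \geq 1$ has $\delta_{t+1} = \delta_T$, and Lemma~\ref{lm:step} gives $2\delta_T\Omega(\hb) \geq e_T/5$. Hence
\begin{equation*}
2^{\sum_t j_t} = \frac{\delta_0}{\delta_T} \leq \frac{10\,\delta_0\,\Omega(\hb)}{e_T} \leq \frac{3\lambda_0\Omega(\hb)}{e_T} \enspace.
\end{equation*}
Let $2^k - 1$ be the first near index tried in stage $t$. If $k = 0$, the stage makes two calls. If $k \geq 1$, it makes one call at the target, $k+1$ calls while doubling and $k-1$ calls while bisecting, and $j_t \geq 2^{k-1}$. The total $2k+1$ is at most $3 + 2\log_2 j_t$, and also at most $2 + 2j_t$. Both bounds follow from the claim.

3. We have $D_\lambda(\theta_{t+1}) \geq U - \eta$, and $P_\lambda(\beta_{t+1}) \leq U + 4\eta$ by \eqref{eq:mix} and convexity. The gap is thus at most $5\eta = (1-r)^{t+1}e_0$.
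\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:balanced}]
Let $\zeta = \nabla f(Xz)$, $\hat\zeta = \nabla f(X\hb)$ and $h = z - \hb$. We have $-X^\top\zeta/\lambda' \in \partial\Omega(z)$ and $-X^\top\hat\zeta/\lambda \in \partial\Omega(\hb)$. Monotonicity of $\partial\Omega$ gives $\langle\hat\zeta, Xh\rangle \geq (\lambda/\lambda')\langle\zeta, Xh\rangle$, so
\begin{equation*}
\mu\norm{Xh}_2^2 \leq \langle \zeta - \hat\zeta, Xh\rangle \leq (1 - \lambda/\lambda')\norm{\zeta}_2\norm{Xh}_2 \enspace.
\end{equation*}
Since $\cE(z) \geq 0$, we also have $-\lambda\,\omega(z) \leq f(Xz) - f(X\hb) \leq \norm{\zeta}_2\norm{Xh}_2$. By \eqref{eq:identity},
\begin{equation*}
P_{\lambda'}(\hb) - P_{\lambda'}(z) \leq -(\lambda'-\lambda)\,\omega(z) \leq \frac{\lambda'-\lambda}{\lambda}\Big(1 - \frac{\lambda}{\lambda'}\Big)\frac{\norm{\zeta}_2^2}{\mu} = \frac{\lambda'}{\lambda}\,2V \enspace. \qedhere
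\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
1. Suppose that all calls before stage $t$ satisfy \eqref{eq:call}, so that $\beta_t \in \cD(e_t)$. One of the two starting points is within distance $\rho_t$ of some $z \in \cD(0)$. This $z$ satisfies $P_{\lambda'}(z) \leq P_{\lambda'}(\hb)$ for all $\lambda' \geq \lambda$. As $\eta = e_t/10$, we have $\kappa\rho_t^a/\eta^b = 10^b w_t$. By $(S)$, the calls of stage $t$ satisfy \eqref{eq:call} as well. Each of them takes at most $2(1 + 10^b w_t)$ iterations, and we conclude with the two counts of Theorem~\ref{thm:path}.

2. For $1 \leq i < m$, let $B_i = \{\beta : P_{\lambda'_i}(\beta) \leq P_{\lambda'_i}(z_i) + (1+C)\epsilon_i\}$. This set contains $z_i$. By \eqref{eq:identity} and early stopping, it also contains $\cD(\epsilon_i)$, and in particular $\hb$. By convexity, the homothety with center $z_i$ and ratio $1/(1+C)$ maps $B_i$ into $K_i$. Hence
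\begin{equation}\label{eq:diam}
\diam B_i \leq (1+C)\diam K_i \leq 2(1+C)\,d_{i+1} \enspace.
\end{equation}
Fix $t < T$, so that $e_t > \epsilon \geq \epsilon_m$. There are two cases.
\begin{itemize}
\item Some $i$ has $\epsilon_i \geq e_t$. Take the last one. Then $i < m$, all later tolerances are below $e_t$, and $\rho_t \leq R(e_t) \leq \diam B_i \leq 2(1+C)d_{i+1}$.
\item All tolerances are below $e_t$. Then $\rho_t \leq \norm{\beta_0 - \hb} \leq d_1 + \norm{z_1 - \hb}$. The last term is zero if $m = 1$, and at most $2(1+C)d_2$ otherwise.
\end{itemize}
In both cases, some $i$ satisfies $\epsilon_i < e_t$ and $\rho_t \leq (3+2C)d_i$. Consequently
\begin{equation}\label{eq:charge}
\rho_t^a \leq (3+2C)^a \sum_{i :\, \epsilon_i < e_t} d_i^a \enspace.
\end{equation}
Multiply by $\kappa e_t^{-b}$ and sum over $t$. Since $\sum_{t :\, e_t > \epsilon_i} e_t^{-b} \leq \epsilon_i^{-b}/(1-2^{-b})$, the lower bound follows.

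Now let $a \leq 1$, with the modified $d_i$. By the triangle inequality, every point of $K_i$, for $0 \leq i < m$, is within $\sum_{i' > i} d_{i'}$ of $\hb$. Together with the first inequality of \eqref{eq:diam}, this gives $\rho_t \leq 2(1+C)\sum_{i :\, \epsilon_i < e_t} d_i$ in both cases. Subadditivity of $x \mapsto x^a$ yields \eqref{eq:charge} again.

3. If $\beta_0 = \hb$, a single stage has cost zero. Otherwise $\cE(\beta_0) > 0$, and so $\omega(\beta_0) < 0$ by \eqref{eq:identity}. The sublevel sets of $P_\lambda$ are compact, because its minimizer is unique. For $e > 0$, the maximum
\begin{equation*}
x(e) = \max\{-\omega(z) :\ \cE(z) \leq e\}
\end{equation*}
is therefore attained. It is positive, as points of the segment from $\hb$ to $\beta_0$ show. Write $x = x(e)$, and let $z \in \cD(e)$ be a maximizer. We claim that
\begin{equation}\label{eq:six}
\cE(\beta) + \frac{e}{2x}\,\omega(\beta) \leq e \quad\Longrightarrow\quad \norm{\beta - \hb} \leq 6R(e) \enspace.
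\end{equation}
Such a $\beta$ has $\omega(\beta) \leq 2x$. It also has $\cE(\beta) \leq 2e$. Indeed, if $\cE(\beta) > e$, the point $\hb + (e/\cE(\beta))(\beta - \hb)$ has error at most $e$. The definition of $x$ and convexity then give $\omega(\beta) \geq -x\,\cE(\beta)/e$, and the hypothesis yields $\cE(\beta)/2 \leq e$. It follows that $\beta' = (\beta + 2z + \hb)/4$ lies in $\cD(e)$. Since $\beta - \hb = 4(\beta' - \hb) - 2(z - \hb)$, the claim is proved.

Let $t_0$ be the smallest $t \in \{1,\dots,T-1\}$ with $R(e_t) \leq \norm{\beta_0 - \hb}$, or $t_0 = T$ if there is none. As $\beta_0 \in \cD(e_0)$, we have $\rho_{t_0-1} = \norm{\beta_0 - \hb}$. Also $\rho_t = R(e_t)$ for $t_0 \leq t < T$. Consider the schedule indexed by $t = t_0, \dots, T$, with tolerance $e_t$, reference point $\hb$, and parameter $\lambda + e_t/(2x(e_t))$ for $t < T$ and $\lambda$ for $t = T$. It is $0$-early stopped. Its first stage costs $2^b w_{t_0-1}$. By \eqref{eq:six}, stage $t+1$ costs at most $6^a2^b w_t$ for $t_0 \leq t < T$. Summing these costs completes the proof.
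\end{proof}

For Section~\ref{sec:sparse}, let $\hat\zeta = \nabla f(X\hb)$. Optimality gives $\norm{X^\top\hat\zeta}_\infty \leq \lambda$ and $\langle\hat\zeta, X\hb\rangle + \lambda\norm{\hb}_1 = 0$. Hence
\begin{equation}\label{eq:split}
\cE(\beta) = \big[f(X\beta) - f(X\hb) - \langle\hat\zeta, X(\beta-\hb)\rangle\big] + \big[\langle\hat\zeta, X\beta\rangle + \lambda\norm{\beta}_1\big] \enspace,
\end{equation}
where both brackets are nonnegative. Strong convexity applied to the first bracket proves \eqref{eq:fit}.

\begin{proof}[Proof of Lemma~\ref{lm:gap}]
Let $\zeta = \nabla f(X\beta)$, $\alpha = \max(\lambda, \norm{X^\top\zeta}_\infty)$ and $\sigma = \sqrt{2\nu e}$. By smoothness and convexity, the first bracket of \eqref{eq:split} is at least $\norm{\zeta - \hat\zeta}_2^2/(2\nu)$. Thus $\norm{X^\top(\zeta - \hat\zeta)}_\infty \leq \sigma$ and $\alpha \leq \lambda + \sigma$. The second bracket is at most $e$, and $\norm{\beta}_1 \leq \norm{\hb}_1 \leq f(0)/\lambda$. By the Fenchel--Young equality,
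\begin{equation*}
\Gap_\alpha(\beta,\theta(\beta)) = \langle\zeta, X\beta\rangle + \alpha\norm{\beta}_1 \leq e + 2\sigma\norm{\beta}_1 \leq e + 2\sigma f(0)/\lambda \enspace.
\end{equation*}
Apply Lemma~\ref{lm:warm} with $\lambda' = \alpha$, using $1 - \lambda/\alpha \leq \sigma/\lambda$ and $f(X\beta) \leq P_\lambda(\hb) + e \leq 2f(0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
By \eqref{eq:fit}, $\cD(0)$ is the solution set of the linear system
\begin{equation*}
X\beta = X\hb, \qquad \langle \xi, \beta\rangle \leq \norm{\hb}_1 \quad \text{for all } \xi \in \{-1,1\}^p \enspace.
\end{equation*}
Hoffman's theorem \cite{Hoffman} bounds the Euclidean distance to a nonempty polyhedron by a constant times the norm of the constraint violations. The constant depends only on the coefficient matrix, here on $X$, and we call it $H_X$. Points of $\cD(e)$ satisfy all the inequalities, so \eqref{eq:fit} gives $R(e) \leq H_X\sqrt{2e/\mu}$. Therefore $w_t \leq 2H_X\norm{X}_2\sqrt{\nu/\mu}$ for FISTA, and $w_t \leq H_X^2\norm{X}_2^2\,\nu/\mu$ for proximal gradient descent. Theorem~\ref{thm:cost} and Lemma~\ref{lm:gap} conclude.
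\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
The upper bound is a case of Proposition~\ref{prop:design}. For the lower bound, note that $\mu = \nu = \lambda_0 = 1$ and $\hb = (1-\lambda, 0)$. Write $\beta = (x_1,x_2)$. By \eqref{eq:split},
\begin{equation*}
\cE(\beta) \geq \frac12 (X\beta - 1 + \lambda)^2 + \frac{\lambda}{2}|x_2| \enspace.
\end{equation*}
So $\cE(\beta) \leq \lambda^2$ forces $x_1 - 2x_2 = X\beta - \frac52 x_2 \geq 1 - (6+\sqrt2)\lambda \geq \frac12$.

The grid of \cite{NT} has the form $\lambda_{t+1} = \lambda/(1-\sqrt{D_t})$ with $0 \leq D_t \leq 1 - r\nu/\mu$. Hence $\lambda_t \leq \lambda/(1-\sqrt{1-r}) \leq 2\lambda/r$ for all $t \geq 1$, while at $\lambda_0$ the iterate stays at $0$. Gradient steps do not change $x_1 - 2x_2$, since $(1,-2) \in \ker X$. The step size is $4/5$, so each soft-thresholding changes this quantity by at most $3\cdot\frac45\cdot\frac{2\lambda}{r} < \frac{5\lambda}{r}$. Raising it from $0$ to $1/2$ takes at least $r/(10\lambda)$ iterations.
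\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
By Theorem~\ref{thm:path} and Lemma~\ref{lm:gap}, there are $O(L)$ calls. It suffices to implement one call with $\eta = e_t/10$, given that $\beta_t \in \cD(e_t)$. Let $h = \beta_t - \hb$, and let $J$ be the support of $\hb$. From $\norm{\beta_t}_1 \leq \norm{\hb}_1$ we get $\norm{h_{J^c}}_1 \leq \norm{h_J}_1$. Together with \eqref{eq:fit}, this gives
\begin{equation}\label{eq:cone}
\norm{h}_2^2 \leq \frac{2e_t}{\mu\gamma}, \qquad \norm{h}_1^2 \leq 4s\norm{h}_2^2 \enspace.
\end{equation}

1. We run the conditional gradient method on a small ball, in the spirit of \cite{GarberHazan}. Let $N = \lceil 2560\,\nu s/(\mu\gamma)\rceil$; any larger integer also works. Setting one nonzero entry of $\hb$ to zero shows that $\gamma \leq 1$, so $N \geq s$. Let $\tilde\beta$ keep the $N$ entries of $\beta_t$ of largest magnitude. It is a best $N$-sparse approximation of $\beta_t$, so $\norm{\tilde\beta - \beta_t}_1 \leq \norm{h}_1$. By \eqref{eq:cone},
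\begin{equation*}
\norm{\tilde\beta - \hb}_1^2 \leq 4\norm{h}_1^2 \leq \frac{32\, s\, e_t}{\mu\gamma} \leq \varrho^2, \qquad \text{where } \varrho^2 = \frac{N\eta}{8\nu} \enspace.
\end{equation*}
Thus the $\ell_1$ ball $B$ with center $\tilde\beta$ and radius $\varrho$ contains $\hb$. Starting from $x^0 = \tilde\beta$, and with $\tau_i = 2/(i+2)$, iterate
\begin{equation*}
z^i \in \argmin_{z \in B}\ \langle X^\top\nabla f(Xx^i), z\rangle + \lambda'\norm{z}_1, \qquad x^{i+1} = (1-\tau_i)x^i + \tau_i z^i \enspace.
\end{equation*}
We have $\norm{X(z^i - x^i)}_2 \leq \norm{z^i - x^i}_1 \leq 2\varrho$. By smoothness and convexity, $g_i = P_{\lambda'}(x^i) - P_{\lambda'}(\hb)$ satisfies $g_{i+1} \leq (1-\tau_i)g_i + 2\nu\varrho^2\tau_i^2$. Induction gives $g_N \leq 8\nu\varrho^2/(N+2) \leq \eta$, which is \eqref{eq:call}.

Outside the support of $\tilde\beta$, all the mass of $z^i$ can be moved to one coordinate with largest absolute gradient, with sign opposite to that gradient. This preserves the constraint and does not increase the objective. Each iteration thus adds at most one feature, and the call uses at most $2N$ features.

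2. We use the following guarantee for the accelerated proximal gradient method \cite{Tseng}. Suppose that $\beta \mapsto f(X\beta)$ is $M$-smooth for some norm. Let $\psi$ be differentiable and $1$-strongly convex for that norm, with minimum $\psi(0) = 0$. Then $N$ iterations from $\beta_t$, with prox-function $\psi(\cdot - \beta_t)$, return $u$ such that $P_{\lambda'}(u) \leq P_{\lambda'}(z) + 4M\psi(z - \beta_t)/N^2$ for all $z$.

Take $\norm{x}^2 = \norm{x}_2^2 + \norm{x}_1^2/k$. Sort the entries of $x$ by decreasing magnitude and split them into blocks of size $k$. Each block after the first has Euclidean norm at most $k^{-1/2}$ times the $\ell_1$ norm of the previous block. So $\norm{Xx}_2 \leq \sqrt{\Lambda_k}\,(\norm{x}_2 + \norm{x}_1/\sqrt k)$, and we may take $M = 2\nu\Lambda_k$.

Let $q = 1 + 1/\log p \in (1,2)$. The function $\frac12\norm{\cdot}_q^2$ is $(q-1)$-strongly convex for $\norm{\cdot}_q$, and $\norm{x}_1^2 \leq p^{2(q-1)}\norm{x}_q^2 \leq 8\norm{x}_q^2$. Hence
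\begin{equation*}
\psi(x) = \frac12\norm{x}_2^2 + \frac{4\log p}{k}\norm{x}_q^2
\end{equation*}
is $1$-strongly convex for $\norm{\cdot}$. By \eqref{eq:cone} and $\norm{h}_q \leq \norm{h}_1$, we have $\psi(-h) \leq \frac{e_t}{\mu\gamma}\big(1 + \frac{32\, s\log p}{k}\big)$. Taking $z = \hb$, we obtain \eqref{eq:call} as soon as
\begin{equation*}
N^2 \geq \frac{80\,\nu\Lambda_k}{\mu\gamma}\Big(1 + \frac{32\, s\log p}{k}\Big) \enspace. \qedhere
\end{equation*}
\end{proof}

\end{document}
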